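# On Matrix Lifting for Quadratic Programs Whose Hessians Generate a Small Lie Algebra

Claude

*Autonomous unpublished manuscript*

Ding, Ge, and Wolkowicz showed that when the Hessians of a quadratically constrained quadratic program are Kronecker sums, its *vector-lifting* semidefinite relaxation can be replaced by a much smaller *matrix-lifting* relaxation. We show that Lie structure alone is enough for such a reduction. Suppose the Hessians generate a Lie algebra whose simple ideals have dimension at most $d$. Then one matrix lifting, with lifted matrices of order $O(\sqrt d)$, gives the vector-lifting bound for all linear terms, in any number of variables, and with no constraint qualification. In the worst case, this order is optimal up to a constant among all semidefinite formulations. If no half-spin weight occurs, the number of lifted matrices is bounded in terms of the rank of the algebra and the number of its inequivalent irreducible constituents. In general, we bound that number linearly in the number of variables, at the price of order $O(d)$.

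Key words: semidefinite programming relaxations; quadratic matrix programming; Lie algebras; semidefinite extension degree; nonchordal sparsity

MSC2020 subject classification: Primary: 90C20, 90C22; secondary: 17B10, 90C26

**1. Introduction.** We ask which quadratically constrained quadratic programs (QCQP) have a semidefinite programming (SDP) relaxation that is as strong as the standard one but uses only small matrices. For a matrix variable $X\in\mathbb R^{n\times r}$, the standard vector lifting has order $nr+1$. Beck [3] proved that it suffices to lift $XX^T$ when the Hessians have the form $I_r\otimes Q$. Ding et al. [8] proved that it suffices to lift $XX^T$ and $X^TX$ for the class $\mathrm{QMP}_2$, whose Hessians are the Kronecker sums $I_r\otimes Q+P\otimes I_n$. Both results assume a constraint qualification. The second paper closes by asking for other nonchordal patterns that permit such a reduction.

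The usual reduction techniques do not explain the second result. Matrix completion needs a chordal pattern (Agler et al. [1], Grone et al. [13]). Symmetry reduction and its relatives need the data to generate a small associative or Jordan algebra (Gatermann and Parrilo [11], Permenter and Parrilo [17]; see Wang and Kılınç-Karzan [24] for QCQP). Kronecker sums generate the full matrix algebra. Their *commutators*, however, are again Kronecker sums, so they generate a Lie algebra of dimension only $n^2+r^2-1$. Is this property by itself enough? Our main result says that it is.

The closest earlier work concerns problems without linear terms. Somma et al. [22] compute the smallest eigenvalue of an element of a small Lie algebra inside the algebra. The associated convex sets are spectral sets and polar orbitopes. Spectral polyhedra of symmetric matrices have small lifts (Ben-Tal and Nemirovski [4], Sanyal and Saunderson [18]). For general algebras, Kobert and Scheiderer [16], extending Saunderson et al. [19], use matrix inequalities in the fundamental representations, whose order can be exponential in $\sqrt d$. We obtain order $O(\sqrt d)$ for every algebra, and we allow linear terms. These terms destroy the invariance on which the spectral approach rests, and they can force larger blocks; see Example 2.2.

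**1.1. Preliminaries.** Let $\mathcal S^N$ be the space of real symmetric $N\times N$ matrices, with $A\cdot B=\operatorname{trace}AB$. Fix a subspace $\mathcal H\subseteq\mathcal S^N$ containing $I$. Let $\mathcal H_+$ be its positive semidefinite part and $\Pi$ the orthogonal projection onto $\mathcal H$. We consider all problems

$$
(\mathrm{QCQP})\qquad \min\ q_0(x)\quad\text{s.t.}\quad q_j(x)\le0,\ \ j=1,\dots,m,\qquad x\in\mathbb R^N,
$$

where $q_j(x)=x^TH_jx+2b_j^Tx+\beta_j$, with $H_j\in\mathcal H$ and with $m,b_j,\beta_j$ arbitrary. The *vector-lifting semidefinite relaxation* (VSDR) replaces $x^TH_jx$ by $H_j\cdot Y$, where $Y\succeq xx^T$. It is a problem with linear objective and constraints over

$$
\mathcal V(\mathcal H):=\{(x,\Pi Y):\ Y\succeq xx^T\}.
$$

A *matrix lifting* of $\mathcal H$ is a list of linear maps $M_i:\mathbb R^N\to\mathbb R^{k_i\times p_i}$, $i=1,\dots,s$, such that every $H\in\mathcal H$ satisfies

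$$
x^THx=\sum_{i=1}^s\operatorname{trace}\big(M_i(x)^TS_iM_i(x)\big)\quad\text{for all }x \tag{1}
$$

with suitable $S_i\in\mathcal S^{k_i}$. Its *order* is $\max_ik_i$ and its *length* is $s$. Let $\mathcal L$ be the linear span of the tuples $(M_i(x)M_i(x)^T)_{i\le s}$. The *matrix-lifting semidefinite relaxation* (MSDR) replaces (1) by $\sum_iS_i\cdot Y_i$, where

$$
(Y_1,\dots,Y_s)\in\mathcal L,\qquad Y_i\succeq M_i(x)M_i(x)^T,\quad i=1,\dots,s. \tag{2}
$$

The choice $M_1(X)=X$, $M_2(X)=X^T$ gives the relaxation $\mathrm{MSDR}_2$ of [8]. There, $\mathcal L$ is defined by $\operatorname{trace}Y_1=\operatorname{trace}Y_2$.

On $\mathcal L$, the value $\sum_iS_i\cdot Y_i$ does not depend on the choice of the $S_i$ in (1). It therefore equals $H\cdot\Theta(Y_1,\dots,Y_s)$ for a linear map $\Theta:\mathcal L\to\mathcal H$. We call the lifting *equivalent* if the pairs $(x,\Theta(Y_1,\dots,Y_s))$ obtained from (2) form exactly $\mathcal V(\mathcal H)$. In that case, for every QCQP over $\mathcal H$, MSDR and VSDR have the same value in $[-\infty,+\infty]$ and the same optimal vectors $x$. Conversely, equality of all the values forces equivalence, because the constraints can prescribe $x$ and $\Pi Y$.

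Following Averkov [2], $\operatorname{sxdeg}K$ denotes the least $k$ such that $K$ is an affine image of a set defined by finitely many linear matrix inequalities (LMIs) of order at most $k$.

**1.2. Outline.** In §2 we give a criterion for equivalence and show that no SDP formulation of $\mathcal V(\mathcal H)$ has smaller blocks than the best matrix lifting provides (Theorem 2.1). Section 3 contains the main result (Theorem 3.1), with applications to tensor variables and rotation matrices in §3.2. Section 4 concludes.

**2. Matrix liftings of a general QCQP.** We first turn equivalence into a question about sums of squares of linear forms.

**2.1. Certificates.** It is convenient to allow complex scalars.

**Definition 2.1.** Let $\mathcal F$ be a family of positive semidefinite operators on a finite-dimensional inner product space over $\mathbb F\in\{\mathbb R,\mathbb C\}$. A *certificate* for $\mathcal F$ is a finite list of matrix-valued linear maps $M_i$ such that every $A\in\mathcal F$ satisfies

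$$
x^*Ax=\sum_i\operatorname{trace}\big(M_i(x)^*S_iM_i(x)\big)\quad\text{for all }x
$$

with suitable $S_i\succeq0$. Order and length are defined as before.

When each $M_i$ selects coordinates, this is a factor-width decomposition (Boman et al. [5]). Three rules follow directly from the definition.

- **(R1)** Joining certificates for finitely many families gives a certificate for all nonnegative combinations of their members.
- **(R2)** For fixed linear maps $T_1,\dots,T_p$, the maps $x\mapsto[M_i(T_1x)\ \cdots\ M_i(T_px)]$ form a certificate for $\{\sum_bT_b^*AT_b:A\in\mathcal F\}$. The order and length do not change.
- **(R3)** A complex certificate for real matrices gives a real one of the same length and twice the order. To see this, stack $\operatorname{Re}M_i(x)$ above $\operatorname{Im}M_i(x)$, and replace $S_i$ by $\left[\begin{smallmatrix}\operatorname{Re}S_i&-\operatorname{Im}S_i\\ \operatorname{Im}S_i&\operatorname{Re}S_i\end{smallmatrix}\right]$.

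**Lemma 2.1.** *A real certificate for $\mathcal H_+$ is an equivalent matrix lifting of $\mathcal H$.*

*Proof.* Since $I\in\mathcal H$, we have $\mathcal H=\mathcal H_+-\mathcal H_+$, so the certificate is a lifting. If $Y=xx^T+\sum_by_by_b^T$, then the matrices

$$
Y_i=M_i(x)M_i(x)^T+\sum_bM_i(y_b)M_i(y_b)^T
$$

satisfy (2), and $\Theta$ maps them to $\Pi Y$.

Conversely, suppose that (2) holds, and put $Z_i=Y_i-M_i(x)M_i(x)^T\succeq0$. Then $Z=(Z_i)_i\in\mathcal L$, and $H\cdot\Theta Z=\sum_iS_i\cdot Z_i\ge0$ for all $H\in\mathcal H_+$. The cone $\Pi(\mathcal S^N_+)$ is closed, because $\Pi$ preserves the trace, and its dual in $\mathcal H$ is $\mathcal H_+$. Hence $\Theta Z=\Pi W$ for some $W\succeq0$, and $\Theta(Y_1,\dots,Y_s)=\Pi(xx^T+W)$. □

**2.2. Optimality of matrix lifting.** Let $w(\mathcal H)$ be the least order of an equivalent matrix lifting of $\mathcal H$. The next proof factors a slack function as in Gouveia et al. [12] and differentiates the factorization at a generic point. Generic smoothness was used in a similar way by Scheiderer [20] and Fawzi [9] to show that certain sets have no SDP representation.

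**Theorem 2.1.** *We have $\operatorname{sxdeg}\mathcal V(\mathcal H)=w(\mathcal H)+1$. Moreover, $w(\mathcal H)$ is the least order of a real certificate for $\mathcal H_+$.*

*Proof.* If $M$ has columns $m_b$, then $Y\succeq MM^T$ holds exactly when $Y=\sum_bY^b$ with $\left[\begin{smallmatrix}1&m_b^T\\m_b&Y^b\end{smallmatrix}\right]\succeq0$ for all $b$. Hence $\operatorname{sxdeg}\mathcal V(\mathcal H)\le w(\mathcal H)+1$. By Lemma 2.1, it remains to convert a representation with LMIs of order at most $k$ into a certificate of order at most $k-1$.

Let $\mathcal V(\mathcal H)=\phi(\mathcal Z)$, where $\mathcal Z=\{z:L_j(z)\succeq0\ \forall j\}$ and $\phi,L_j$ are affine. Choose $z_0$ in the relative interior of $\mathcal Z$. Then $\ker L_j(z_0)\subseteq\ker L_j(z)$ on the affine hull of $\mathcal Z$. After restricting to that hull and compressing each $L_j$, we may assume that $L_j(z_0)\succ0$ for all $j$. By SDP duality, every affine function that is nonnegative on $\mathcal Z$ then has the form $\beta+\sum_jB_j\cdot L_j(z)$, with $\beta\ge0$ and $B_j\succeq0$.

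We use two standard facts (van den Dries [23, Chapters 6 and 7]): a semialgebraic surjection has a semialgebraic section, and a semialgebraic function on $\mathbb R^N$ is $C^1$ on a dense open set. Choose a semialgebraic $z(x)\in\mathcal Z$ with $\phi(z(x))=(x,\Pi xx^T)$, and put $A_j(x)=L_j(z(x))^{1/2}$. There is an open ball on which each $A_j$ is $C^1$ and is either identically zero or nowhere zero. Discard the indices of the first kind, and fix $x_0$ in the ball.

Let $H\in\mathcal H_+$. The affine function $(x,y)\mapsto H\cdot y-2x_0^THx+x_0^THx_0$ is nonnegative on $\mathcal V(\mathcal H)$. Therefore, on the ball,

$$
(x-x_0)^TH(x-x_0)=\beta+\sum_j\|B_j^{1/2}A_j(x)\|_F^2 .
$$

Setting $x=x_0$ gives $\beta=0$ and $B_j^{1/2}A_j(x_0)=0$. Thus $B_j=U_jS_jU_j^T$ with $S_j\succeq0$, where the columns of $U_j$ are an orthonormal basis of $\ker A_j(x_0)$. There are at most $k-1$ of them. Now put $x=x_0+th$, divide by $t^2$, and let $t\to0$. We get

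$$
h^THh=\sum_j\operatorname{trace}\big(M_j(h)^TS_jM_j(h)\big),\qquad M_j(h):=U_j^T\,DA_j(x_0)[h].
$$

The maps $M_j$ are linear and do not depend on $H$. □

The theorem gives a test for lower bounds. Split a certificate of order $k$ into columns and diagonalize the $S_i$. Every $H\in\mathcal H_+$ becomes a sum of matrices $gg^T$, with $g$ in a fixed finite union of subspaces of dimension at most $k$. Each such $g$ lies in the range of $H$. Consequently:

$(\ast)$ *There is a semialgebraic set of unit vectors, of dimension at most $w(\mathcal H)-1$, that meets the range of every nonzero $H\in\mathcal H_+$.*

**Example 2.1 (Kronecker sums).** A positive semidefinite Kronecker sum can be written with $P,Q\succeq0$ (Ding et al. [8, Lemma 3.2]). So $X$ and $X^T$ form a certificate, and the equivalence in [8, Theorem 3.1] needs no constraint qualification.

For a unit vector $u$, every unit vector $\operatorname{vec}X$ in the range of $I_r\otimes uu^T$ has $XX^T=uu^T$. Polynomial maps do not increase dimension, so $(\ast)$ gives $w\ge n$. Similarly, $w\ge r$. Hence $w=\max\{n,r\}$.

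**Example 2.2 (The effect of linear terms).** Let $n\ge4$, and let $G_1,\dots,G_n\in\mathcal S^N$ satisfy $G_pG_q+G_qG_p=2\delta_{pq}I$. Put $G(u)=\sum_pu_pG_p$ and $\mathcal H=\operatorname{span}\{I,G_1,\dots,G_n\}$. Then $\mathcal H_+$ is a second-order cone. Without linear terms, VSDR therefore needs only LMIs of order two.

For a unit vector $u$, a unit vector $g$ in the range of $I+G(u)$ satisfies $G(u)g=g$. Hence

$$
g^TG_pg=\tfrac12g^T\big(G_pG(u)+G(u)G_p\big)g=u_p .
$$

By $(\ast)$, $w(\mathcal H)\ge n$. With linear terms, an LMI of order at least $n+1$ is unavoidable.

**3. Hessians that generate a small Lie algebra.** We now come to the main result.

**3.1. Equivalence of vector and matrix lifting.** Let $\mathfrak u$ be the real Lie algebra generated by the skew-Hermitian matrices $\mathrm iH$, $H\in\mathcal H$. It is the direct sum of its center and a compact semisimple algebra $\mathfrak s$. Each simple ideal of $\mathfrak s$ is one of five exceptional algebras, of dimension at most 248, or is *classical of degree $n$*. The latter means $\mathfrak{su}(n)$ with $n\ge2$, $\mathfrak{sp}(n/2)$ with $n\ge4$, or $\mathfrak{so}(n)$ with $n\ge7$, each acting on $\mathbb C^n$. We write

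- $d$ for the largest dimension of a simple ideal, with $d=1$ if $\mathfrak s=0$;
- $\rho$ for the rank of $\mathfrak s$;
- $\tau$ for the number of inequivalent irreducible constituents of $\mathbb C^N$ under $\mathfrak u$.

Each constituent has a highest weight $\lambda=\sum_\omega m_\omega\omega$, where $\omega$ runs over the $\rho$ fundamental weights and the $m_\omega$ are nonnegative integers. We say that *a half-spin weight occurs* if some constituent has $m_\omega>0$ for one of the two half-spin weights of an ideal $\mathfrak{so}(2\ell)$, $\ell\ge4$.

**Theorem 3.1.** *There is an absolute constant $\kappa\ge2$ such that the following statements hold for every $N$ and every subspace $\mathcal H\subseteq\mathcal S^N$ containing $I$.*

(i) *$\mathcal H$ has an equivalent matrix lifting of order at most $32\sqrt d$. Thus $\operatorname{sxdeg}\mathcal V(\mathcal H)\le32\sqrt d+1$.*

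(ii) *If no half-spin weight occurs, the lifting in* (i) *can be chosen with length at most $\kappa\tau(\rho+1)$.*

(iii) *In all cases, $\mathcal H$ has an equivalent matrix lifting of order at most $2d+2$ and length at most $\kappa N$.*

*If all simple ideals are classical of degree at most $n$, where $n\geq 2$, then one can take $\kappa=2$ and replace $32\sqrt d$ by $2n$.*

**Remark 3.1.** For $\mathrm{QMP}_2$ with $n\ge r\ge2$, we have $\mathfrak s=\mathfrak{su}(n)\oplus\mathfrak{su}(r)$ and $d=n^2-1$. In Example 2.2, $\mathfrak s=\mathfrak{so}(n+1)$ and $d=n(n+1)/2$. In both cases $w(\mathcal H)\ge\sqrt d$. By Theorem 2.1, the bound in (i) is therefore sharp up to its constant, even among all SDP formulations.

**3.1.1. Proof of (main) Theorem 3.1.** We reduce the problem to fundamental representations and then construct certificates for these.

Let $\pi_\lambda$ be the irreducible unitary representation of $\mathfrak s$ with highest weight $\lambda$, acting on $V_\lambda$. We extend it complex-linearly, so that $\pi_\lambda(H)$ is Hermitian for $H\in\mathrm i\mathfrak s$. We use the following standard facts (Fulton and Harris [10], Knapp [15, Chapters IV and V]).

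- **(F1)** Each $H\in\mathrm i\mathfrak s$ is conjugate, under the compact simply connected group of $\mathfrak s$, to $-D$ with $D$ in the dominant Weyl chamber. This chamber is a finitely generated cone. The smallest eigenvalue of $\pi_\lambda(H)$ is $-\lambda(D)$.
- **(F2)** $V_\lambda$ embeds, isometrically and equivariantly, in $\bigotimes_\omega V_\omega^{\otimes m_\omega}$.
- **(F3)** Each fundamental representation factors through one simple ideal. If that ideal is classical of degree $n$, there are two possibilities. Either $V_\omega$ is a spin or half-spin representation of $\mathfrak{so}(n)$, or it is a subrepresentation of some $\Lambda^k\mathbb C^n$. In the second case, for dominant $D$, $\omega(D)$ is the sum of the $k$ largest eigenvalues of $D$ on $\mathbb C^n$.
- **(F4)** By Weyl's formula, $\dim V_\lambda$ is a polynomial in the $m_\omega$ with nonnegative coefficients and constant term 1. Hence $\sum_{\omega:\,m_\omega>0}(\dim V_\omega-1)\le\dim V_\lambda-1$.

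For Hermitian $A$, put $A^\circ:=A-\lambda_{\min}(A)I$, and let $\mathcal F_\lambda:=\{\pi_\lambda(H)^\circ:H\in\mathrm i\mathfrak s\}$. The first lemma generalizes the eigenvalue shift of [8, Lemma 3.2].

**Lemma 3.1.** *There are finitely many linear maps $T_{\omega,b}:V_\lambda\to V_\omega$ such that*

$$
\pi_\lambda(H)^\circ=\sum_{\omega:\,m_\omega>0}\ \sum_bT_{\omega,b}^*\,\pi_\omega(H)^\circ\,T_{\omega,b}\qquad\text{for all }H\in\mathrm i\mathfrak s .
$$

*Proof.* On the tensor product in (F2), $H$ acts as a Kronecker sum of the operators $\pi_\omega(H)$. By (F1),

$$
\lambda_{\min}(\pi_\lambda(H))=\sum_\omega m_\omega\lambda_{\min}(\pi_\omega(H)).
$$

So $\pi_\lambda(H)^\circ$ is the compression to $V_\lambda$ of the Kronecker sum of the operators $\pi_\omega(H)^\circ$. In each summand, expand the identity on the remaining factors in an orthonormal basis. This gives the stated form. □

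We turn to exterior powers. Let $e_T$, $T\subseteq\{1,\dots,n\}$, be the usual orthonormal basis of $\Lambda\mathbb F^n$. Let $c_p^*$ be exterior multiplication by the $p$th unit vector and $c_p$ its adjoint. These are real matrices, and

$$
c_pc_q^*+c_q^*c_p=\delta_{pq}I,\qquad c_pc_q+c_qc_p=0. \tag{3}
$$

A matrix $Q$ acts on $\Lambda^k\mathbb F^n$ as $\widehat Q=\sum_{p,q}Q_{pq}c_p^*c_q$. Let $M_-(x)$ and $M_+(x)$ be the matrices whose $p$th rows are $(c_px)^T$ and $(c_p^*x)^T$, respectively. The next lemma is a sum-of-squares form of Coleman's description of fermionic one-particle density matrices (Coleman [7]).

**Lemma 3.2.** *For $1\le k\le n$, the maps $M_-,M_+$ form a certificate of order $n$ for the operators $\widehat Q^{\,\circ}$ on $\Lambda^k\mathbb F^n$, where $Q$ is Hermitian.*

*Proof.* Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $Q$, so that $\lambda_{\min}(\widehat Q)=\theta_1+\dots+\theta_k$. Split $Q-\theta_kI=Q'-Q''$ into its positive and negative parts. Then $\operatorname{trace}Q''=k\theta_k-\lambda_{\min}(\widehat Q)$. By (3),

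$$
\widehat Q^{\,\circ}=\widehat{Q'}+(\operatorname{trace}Q'')I-\widehat{Q''}=\sum_{p,q}Q'_{pq}c_p^*c_q+\sum_{p,q}Q''_{qp}c_pc_q^* .
$$

Use the multiplier $Q'$ for $M_-$ and the multiplier $(Q'')^T$ for $M_+$. □

Next we prove a compactness lemma. Its first bound is related to the theorem of Scheiderer [21] that smooth hyperbolicity cones are second-order cone representable.

**Lemma 3.3.** *Let $\mathcal F$ be a compact set of positive semidefinite matrices over $\mathbb F$, all of nullity $k$. Then $\mathcal F$ has a certificate of order at most $k+1$, and one of order at most $\dim\operatorname{span}_{\mathbb R}\mathcal F$.*

*Proof.* Every positive definite matrix is interior to a simplex with positive definite vertices. Diagonalize the vertices and take a finite subcover. This shows that every compact set of positive definite matrices lies in a cone generated by finitely many matrices $g_bg_b^*$.

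For the first bound, fix $A_0\in\mathcal F$, and split $x=(x_1,x_2)$ along $\ker A_0$ and its orthogonal complement. On a compact neighborhood of $A_0$ in $\mathcal F$, the block $A_{22}$ is positive definite. There, $A_{22}=\sum_b\alpha_bg_bg_b^*$, with fixed $g_b$ and with $\alpha_b\ge0$. Completing the square gives

$$
x^*Ax=x_1^*(A_{11}-A_{12}A_{22}^{-1}A_{21})x_1+\sum_b\alpha_b\,|g_b^*x_2+g_b^*A_{22}^{-1}A_{21}x_1|^2 .
$$

Each term is a positive semidefinite form in $x_1$ or in $(x_1,g_b^*x_2)\in\mathbb F^{k+1}$. Finitely many such neighborhoods cover $\mathcal F$, and (R1) applies.

For the second bound, note that the pseudoinverse $A^\dagger$ is continuous on $\mathcal F$, because the rank is constant. Hence the matrices $G_A=A^\dagger+I-AA^\dagger$ form a compact positive definite family. Write $G_A=\sum_b\alpha_bg_bg_b^*$ as above. Since $A=AG_AA$, we get $x^*Ax=\sum_b\alpha_b|g_b^*Ax|^2$. If $E_1,\dots,E_e$ is a basis of the span of $\mathcal F$, then $g_b^*Ax$ is a linear combination of the entries of $M_b(x)=(g_b^*E_1x,\dots,g_b^*E_ex)^T$. □

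The spin representations need the most work. Let $n\in\{2\ell,2\ell+1\}$ with $\ell\ge2$. On $\Delta=\Lambda\mathbb C^\ell$, put

$$
\gamma_{2j-1}=c_j+c_j^*,\qquad\gamma_{2j}=\mathrm i(c_j^*-c_j),\qquad z_j=-\mathrm i\gamma_{2j-1}\gamma_{2j}=I-2c_j^*c_j .
$$

The $z_j$ are diagonal. Let $Z=z_1\cdots z_\ell$, so that $Ze_T=(-1)^{|T|}e_T$. If $n$ is odd, put $\gamma_n=Z$. The $\gamma_p$ are anticommuting Hermitian involutions. Write $\gamma(y)=\sum_py_p\gamma_p$ for $y\in\mathbb C^n$. The product of the $\gamma(y)$ over an ordered orthonormal basis of a real subspace depends only on the subspace and its orientation.

In the spin representation, $\mathrm i\,\mathfrak{so}(n)$ acts as the real span of the matrices $-\mathrm i\gamma_p\gamma_q$, $p<q$. For even $n$, the half-spin representations are the eigenspaces $\Delta^\pm$ of $Z$.

A *frame* is an orthonormal list $u_1,v_1,\dots,u_h,v_h$ in $\mathbb R^n$. It defines

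$$
\zeta_j=-\mathrm i\gamma(u_j)\gamma(v_j),\qquad a_j=\tfrac12\gamma(u_j+\mathrm iv_j),\qquad\nu_j=a_j^*a_j=\tfrac12(I-\zeta_j),\qquad\nu=\sum_j\nu_j .
$$

The $\nu_j$ are commuting orthogonal projections. Every 0–1 pattern of joint eigenvalues occurs, because $\gamma(u_j)$ anticommutes with $\zeta_j$ and commutes with the others. Let $\operatorname{par}\nu=\frac12(I-\zeta_1\cdots\zeta_h)$. This is the projection onto the eigenspaces of $\nu$ with odd eigenvalue.

**Lemma 3.4.** *For every frame spanning $\mathbb R^{2h}\subseteq\mathbb R^{2\ell}$, the form $x^*(\nu-\operatorname{par}\nu)x$ is a finite sum of terms*

$$
|e_T^*\gamma(y)\gamma(y')x|^2,\qquad T\subseteq\{1,\dots,\ell\},\quad y,y'\in\mathbb C^{2h}. \tag{4}
$$

*Proof.* We use induction on $h$. For $h=1$ the form is zero, so let $h\ge2$.

The operator $\nu$, and hence $\operatorname{par}\nu$, depends only on $J=\sum_j(v_ju_j^T-u_jv_j^T)$, which is an orthogonal complex structure on $\mathbb R^{2h}$. The last two unit vectors $\epsilon_{2h-1},\epsilon_{2h}$ lie in a $J$-invariant subspace of real dimension four. We may therefore choose the frame so that $u_1,v_1,u_2,v_2$ span this subspace. (This choice is a case of the mode pairing of Botero and Reznik [6].) Let $f,g,\epsilon_{2h-1},\epsilon_{2h}$ be an orthonormal basis of the subspace with the same orientation. With $\zeta=-\mathrm i\gamma(f)\gamma(g)$, we have $\zeta_1\zeta_2=\zeta z_h$. Hence

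$$
\nu_1+\nu_2=2\nu_1\nu_2+\tfrac12(I-\zeta_1\zeta_2)=2\nu_1\nu_2+\tfrac12(I-\zeta z_h). \tag{5}
$$

The two frames $f,\pm g,u_3,v_3,\dots,u_h,v_h$ span $\mathbb R^{2h-2}$. Let $\nu^\pm$ be their operators, and put $P_\pm=\frac12(I\pm z_h)$. The $P_\pm$ commute with $\gamma_1,\dots,\gamma_{2h-2}$. By (5),

$$
\nu=2\nu_1\nu_2+\nu^+P_++\nu^-P_- .
$$

Since $\zeta_1\cdots\zeta_h=z_h\zeta\zeta_3\cdots\zeta_h$, we also have $\operatorname{par}\nu=(\operatorname{par}\nu^+)P_++(\operatorname{par}\nu^-)P_-$. Therefore

$$
\nu-\operatorname{par}\nu=2(a_1a_2)^*(a_1a_2)+\sum_\pm P_\pm(\nu^\pm-\operatorname{par}\nu^\pm)P_\pm .
$$

The first summand gives $2\sum_T|e_T^*a_1a_2x|^2$, which is a sum of terms (4). By induction, the others give terms $|e_T^*\gamma(y)\gamma(y')P_\pm x|^2$ with $y,y'\in\mathbb C^{2h-2}$. Move $P_\pm$ to the left, and use $e_T^*P_\pm\in\{e_T^*,0\}$. □

**Proposition 3.1.** *Let $\mathcal F$ consist of the operators $A^\circ$, where $A$ represents an element of $\mathrm i\,\mathfrak{so}(n)$ on $\Delta$ if $n$ is odd, and on a fixed one of $\Delta^\pm$ if $n$ is even.*

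(a) *For $n=2\ell+1$, $\mathcal F$ has a certificate of order $n$ and length 1.*

(b) *For $n=2\ell$, $\mathcal F$ has a certificate of order $1+\binom\ell2$ and length $2^{\ell-1}$.*

(c) *For $n=2\ell$, $\mathcal F$ also has a certificate of order at most $\ell+1$.*

*Proof.* By the normal form of real skew-symmetric matrices, there are a frame with $h=\ell$ and numbers $\sigma_1\ge\dots\ge\sigma_\ell\ge0$ such that

$$
A=-\sum_j\sigma_j\zeta_j=\sum_j\sigma_j(2\nu_j-I).
$$

(a) Here $x^*A^\circ x=2\sum_j\sigma_j\|a_jx\|^2$. Use the matrix $M(x)$ whose rows are $(\gamma_px)^T$, $p=1,\dots,n$.

For even $n$, we have $\zeta_1\cdots\zeta_\ell=\pm Z$. The chosen half therefore carries either all the even patterns of the $\nu_j$ or all the odd ones. In these two cases, respectively,

$$
A^\circ=2\sum_j\sigma_j\nu_j,\qquad A^\circ=2\sum_j(\sigma_j-\sigma_\ell)\nu_j+2\sigma_\ell(\nu-I). \tag{6}
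$$

It suffices to treat the operators $\nu_j$ and, in the odd case, $\nu-I$.

(b) For each of the $2^{\ell-1}$ basis vectors $e_T$ of the chosen half, let $M_T(x)$ be the column of coordinates $x_{T'}$ with $|T\triangle T'|\in\{0,2\}$. It has $1+\binom\ell2$ entries.

In the odd case, $\nu-I=\nu-\operatorname{par}\nu$ on this half, and Lemma 3.4 applies. A term (4) vanishes if $T$ has the other parity. Otherwise it involves only the entries of $M_T(x)$.

Also, $x^*\nu_jx=\sum_T|e_T^*a_jx|^2$, where $T$ has the other parity. Each of these terms involves only the $\ell$ coordinates $x_{T\triangle\{p\}}$, and all of them are entries of $M_{T\triangle\{1\}}(x)$.

(c) The last expansion gives a certificate of order $\ell$ for the operators $\nu_j$. In the odd case, the operators $\nu-I$ form a compact family of nullity $\ell$. Apply Lemma 3.3 and (R1). □

We can now assemble the pieces.

*Proof of Theorem 3.1.* First consider a fundamental weight $\omega$ of an exceptional ideal of dimension $e$. Let $D_1,\dots,D_t$ generate the dominant chamber of that ideal. By (F1), every member of $\mathcal F_\omega$ is a nonnegative combination of group conjugates of the operators $\pi_\omega(-D_j)^\circ$. Each of these $t$ orbits is compact, has constant nullity, and spans a real space of dimension at most $e+1$. Lemma 3.3 gives a certificate for $\mathcal F_\omega$ of order at most $e+1$. The exceptional algebras have 27 fundamental weights in total. Fix one such certificate for each, and let $\kappa\ge2$ bound their lengths.

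If $V_\omega\subseteq\Lambda^k\mathbb C^n$ as in (F3), then $\pi_\omega(H)$ and $\widehat H$ have the same smallest eigenvalue. So $\pi_\omega(H)^\circ$ is the compression of $\widehat H^{\,\circ}$, and Lemma 3.2 and (R2) apply. Together with Proposition 3.1, this gives the following complex certificates for $\mathcal F_\omega$.

| Fundamental representation | Order at most | Length at most |
|---|---|---|
| contained in $\Lambda^k\mathbb C^n$ | $n$ | $2$ |
| spin, $n$ odd | $n$ | $1$ |
| exceptional, ideal of dimension $e$ | $e+1$ | $\kappa$ |
| half-spin, $n=2\ell$, version (b) | $1+\binom\ell2$ | $\dim V_\omega$ |
| half-spin, $n=2\ell$, version (c) | $\ell+1$ | finite |

Decompose $\mathbb C^N$ orthogonally into its $\tau$ isotypic components under $\mathfrak u$. Let $V$ be one of them, with highest weight $\lambda$. Let $H\in\mathcal H_+$, and let $H'$ be its component in $\mathrm i\mathfrak s$. The center acts on $V$ by scalars. Hence $H|_V$ is $\alpha I$ plus a direct sum of copies of $\pi_\lambda(H')^\circ$, where $\alpha=\lambda_{\min}(H|_V)\ge0$.

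The operators $\alpha I$ have the certificate $x\mapsto x^T$, of order and length one. By Lemma 3.1, (R1), and (R2), the remaining part needs one certificate from the table for each $\omega$ with $m_\omega>0$. Joining over the components and applying (R3), we get a real certificate for $\mathcal H_+$. By Lemma 2.1, it is an equivalent matrix lifting.

It remains to count. A classical ideal of degree $n$ and dimension $e$ has $n\le\min\{2\sqrt e,e\}$. An exceptional ideal has $e+1\le16\sqrt e$. Rule (R3) doubles these orders. Using version (c) for the half-spin weights proves (i).

If no half-spin weight occurs, each component contributes length at most $1+\kappa\rho$. This proves (ii).

For (iii), use version (b). All complex orders are then at most $d+1$, and each length in the table is at most $\kappa(\dim V_\omega-1)$. By (F4), the component $V$ contributes length at most $\kappa\dim V_\lambda\le\kappa\dim V$. The total is at most $\kappa N$.

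The last assertion of the theorem follows by omitting the exceptional row of the table. □

**Remark 3.2.** Proposition 3.1(b) is a decomposition for a nonchordal pattern. The half-spin matrices are supported on the halved cube graph, which is not chordal for $\ell\ge4$. Nevertheless, every positive semidefinite matrix in their span with $I$ is a sum of positive semidefinite matrices supported on the closed neighborhoods of the vertices.

**3.2. Applications.** We give two cases in which the construction stays real, so that the order is not doubled.

**3.2.1. Tensor variables with symmetries**

**Example 3.1 (Alternating tensors).** Let $x\in\Lambda^k\mathbb R^n$ with $1\le k<n$, and let the Hessians be $\widehat Q_j$, with $Q_j\in\mathcal S^n$. These are $k$-fold Kronecker sums restricted to alternating tensors. The class acts irreducibly, so it has no common block diagonalization, and VSDR has order $\binom nk+1$. By (3),

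$$
M_-(x)M_-(x)^T+M_+(x)M_+(x)^T=\|x\|^2I_n,\qquad\|M_-(x)\|_F^2=k\|x\|^2 .
$$

The second identity shows that $M_-$ also certifies the nonnegative multiples of $I$. Since $Q\mapsto\widehat Q$ is injective, the first component of $\mathcal L$ ranges over all of $\mathcal S^n$. Lemmas 2.1 and 3.2 now show that VSDR is equivalent to

$$
\begin{aligned}
\min\ &Q_0\cdot Y+2b_0^Tx+\beta_0,\\
\text{s.t. }&Q_j\cdot Y+2b_j^Tx+\beta_j\le0,\quad j=1,\dots,m,\\
&Y\succeq M_-(x)M_-(x)^T,\qquad \tfrac1k(\operatorname{trace}Y)I_n-Y\succeq M_+(x)M_+(x)^T .
\end{aligned} \tag{7}
$$

The only lifted variable is $Y\in\mathcal S^n$.

For $k=2$, this is $\mathrm{QMP}_2$ with a skew-symmetric variable $X=M_-(x)$. Adding $X=-X^T$ and $Y_1=Y_2$ to $\mathrm{MSDR}_2$ gives a strictly weaker relaxation. For instance, maximize $(XX^T)_{11}$ subject to $\|X\|_F^2\le2$. That relaxation has value 2, whereas (7) has the true value 1.

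For tensors over $\mathbb R^n$ of any other irreducible Young symmetry type, Theorem 3.1 gives at most $2n$ lifted matrices of order at most $2n$. This holds whatever the order of the tensor.

**3.2.2. Rotation matrices.** The representations of $\operatorname{conv}SO(\ell)$ in Saunderson et al. [19] and Kobert and Scheiderer [16] contain an LMI of order $2^{\ell-1}$. The half-spin case determines the least possible block order to within one. We make no claim about the number of blocks.

**Corollary 3.1.** *For $\ell\ge2$, we have $\ell\le\operatorname{sxdeg}\operatorname{conv}SO(\ell)\le\ell+1$.*

*Proof.* For $C\in\mathbb R^{\ell\times\ell}$, let $\mathcal A(C)$ be the restriction to $\Delta^+$ of the real symmetric matrix $-\mathrm i\sum_{p,q}C_{pq}\gamma_{2p-1}\gamma_{2q}$. Write $C=U\operatorname{Diag}(\sigma)V^T$ with $U,V\in SO(\ell)$ and $\sigma\in\mathbb R^\ell$. Place the columns of $U$ in the odd coordinates of $\mathbb R^{2\ell}$ and those of $V$ in the even coordinates. This gives a frame with $\mathcal A(C)=\sum_j\sigma_j\zeta_j$ and $\zeta_1\cdots\zeta_\ell=Z$.

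Hence $\lambda_{\max}(\mathcal A(C))$ is the maximum of $\sigma^T\varepsilon$ over the sign vectors $\varepsilon$ with product 1. The diagonals of the rotation matrices form the convex hull of these vectors (Horn [14]). So $\lambda_{\max}(\mathcal A(C))$ is the support function of $SO(\ell)$, and, as in [19],

$$
\operatorname{conv}SO(\ell)=\{\mathcal A^*(Y):Y\succeq0,\ \operatorname{trace}Y=1\}. \tag{8}
$$

Let $\mathcal H$ be the span of $I$ and the range of $\mathcal A$. For its members, the frame in (6) can be taken from a singular value decomposition, and then all the $\nu_j$ are real. In the proof of Proposition 3.1(c), take real parts in the expansion of $\nu_j$, and apply Lemma 3.3 over $\mathbb R$. This gives a real certificate for $\mathcal H_+$ of order at most $\ell+1$. Lemma 2.1 at $x=0$, together with (8), proves the upper bound.

For the lower bound, let $D=\operatorname{Diag}(1,\dots,1,-1)$. For $R\in SO(\ell)$, the orthogonal matrix $DR$ has the eigenvalue $-1$. Thus $\operatorname{trace}DR\le\ell-2$, with equality exactly when $DR$ is a reflection. This inequality exposes the face

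$$
\{D(I-2W):W\succeq0,\ \operatorname{trace}W=1\}.
$$

Homogenizing a representation of this compact face gives a representation of $\mathcal S^\ell_+$ with the same largest block order. Finally, $\operatorname{sxdeg}\mathcal S^\ell_+=\ell$ (Averkov [2, Corollary 6]). □

**4. Conclusion.** The equivalence of vector and matrix lifting for Kronecker sums is one case of a statement about Lie algebras. The block order needed to reproduce VSDR is at most a constant times the square root of the dimension of the largest simple ideal generated by the Hessians. The number of variables and the linear terms do not enter this bound. By Theorem 2.1, no other SDP formulation has smaller blocks than the best matrix lifting provides.

The Lie condition is sufficient but not necessary, since $w(\mathcal H)$ is invariant under linear changes of variables and $\mathfrak u$ is not. It would be useful to have an algorithm that finds coordinates in which $\mathfrak u$ is small. We also do not know whether the half-spin class has an equivalent matrix lifting whose order and length are both polynomial in $\ell$.
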